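# A SHORT PROOF OF THE CONVERGENCE RATE FOR SURFACE AREA ESTIMATION UNDER A ROLLING CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $G\subset(0,1)^d$ be a compact set such that a ball of radius $r$ rolls freely on both sides of its boundary. Pateiro-López and Rodríguez-Casal estimated the Minkowski content of $G$ from $n$ uniform points of the unit cube, labelled as inside or outside $G$, by dilating the $r$-convex hulls of the two subsamples. For a suitable dilation radius they obtained the almost sure rate $(\log n/n)^{1/(d+1)}$. We give a short proof of their theorem, with no covering argument and no study of the shape of the hulls. Under the same assumptions, and with a larger radius, it yields the faster rate $(\log n/n)^{2/(2d+1)}$.

*Keywords:* Minkowski content; nonparametric set estimation; rolling condition; $r$-convexity; tube formula

2020 Mathematics Subject Classification: Primary 62G05; Secondary 62G20, 60D05

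## 1. Introduction

The purpose of this note is to simplify the proof of a theorem of Pateiro-López and Rodríguez-Casal [8, Theorem 2] on estimating the surface area $L_0$ of a set $G\subset\mathbb{R}^d$. The data are random points, each known to lie inside or outside $G$. The method is to estimate the volume of the $\varepsilon$-neighborhood of $\partial G$ and divide it by $2\varepsilon$.

This approach is due to Cuevas, Fraiman and Rodríguez-Casal [3]. They approximated the neighborhood by the set of points within distance $\varepsilon$ of both subsamples, and bounded the mean error by $O(n^{-1/(2d)})$ under regularity assumptions. In [8] the subsamples are replaced by their $r$-convex hulls, and the almost sure rate $(\log n/n)^{1/(d+1)}$ is proved under a two-sided rolling condition. The mean error of that estimator is studied in [9]. Other estimators can converge faster, at least for smoother boundaries; see [1] and [7].

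Most of the proof in [8] is spent showing that both hulls come uniformly close to $\partial G$. This requires a covering inequality from [4], a volume bound from [11], and a case analysis of the balls that could miss a subsample. We show that this step can be omitted. The volume of the two-sided $\varepsilon$-neighborhood of $\partial G$ is an *odd* polynomial in $\varepsilon$, so the bias is $O(\varepsilon^2)$, whereas [3] and [8] use the bound $O(\varepsilon)$. A larger $\varepsilon$ is therefore affordable, and at that scale the sample points alone do the work of the hulls. The proof reduces to the tube formula, the inclusion of a cylinder in two balls, and Fubini's theorem.

Each ingredient has precedents. The parity of the tube volume goes back to Weyl [14], and polynomial formulas under low regularity to Federer [5]. A bias of order $\varepsilon^2$ is exploited for a different perimeter estimator in [7, Lemma 1.4]. The closest earlier argument is [3, Theorem 2], which integrates the probability that a fixed point is missed. Volume bounds for thin regions along a smooth boundary are familiar from [4], [11] and [12]. What we add is the observation that together these ideas give the theorem of [8], with a better exponent, without any approximation result for the hulls.

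Section 2 fixes the notation and the class of sets. Section 3 recalls the sampling model and the estimators. Section 4 contains the main theorem and its proof, followed by an independent complement for smaller radii, including the one used in [8].

## 2. Notation and preliminary concepts

We write $\mu$ for Lebesgue measure on $\mathbb{R}^d$, and $B(x,\varepsilon)$ and $\mathring B(x,\varepsilon)$ for closed and open Euclidean balls. For a set $A$, let $B(A,\varepsilon)=\bigcup_{x\in A}B(x,\varepsilon)$. The volume of the unit ball of $\mathbb{R}^{d-1}$ is denoted by $\omega$, with $\omega=1$ if $d=1$.

Let $G\subset(0,1)^d$ be nonempty and compact. Put $T=\partial G$ and $F(\varepsilon)=\mu(B(T,\varepsilon))$. The quantity to be estimated is the Minkowski content
$$L_0=\lim_{\varepsilon\downarrow0}\frac{F(\varepsilon)}{2\varepsilon}.$$

The $r$-convex hull $C_r(A)$ consists of the points $p$ such that every open ball of radius $r$ containing $p$ meets $A$. It contains $A$ and increases with $A$. The set $A$ is $r$-convex if $C_r(A)=A$. A ball of radius $\lambda$ rolls freely in a closed set $A$ if every point of $\partial A$ belongs to a closed ball of radius $\lambda$ contained in $A$.

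The hypothesis in [8] is expressed through the following characterization, of which we recall the three conditions we need.

**Theorem 1.** (Walther [13].) *For a nonempty compact set $G\subset\mathbb{R}^d$ and $r>0$, these conditions are equivalent.*

(i) *Both $G$ and $\overline{G^c}$ are $r$-convex, and every path component of $G$ has nonempty interior.*

(ii) *For every $\lambda\in[0,r]$, a ball of radius $\lambda$ rolls freely in $G$ and in $\overline{G^c}$.*

(iii) *$T$ is a $C^1$ hypersurface with an outward unit normal $\eta$ such that $\|\eta(x)-\eta(y)\|\le\|x-y\|/r$ for all $x,y\in T$.*

From now on $G\subset(0,1)^d$ satisfies these conditions. Since $G$ contains a ball of radius $r$, we have $r<1/2$. The two rolling balls of radius $r$ at $x\in T$ lie on opposite sides of $T$ and are tangent to it at $x$. Thus
$$\mathring B(x-r\eta(x),r)\subset \operatorname{int}(G),\qquad \mathring B(x+r\eta(x),r)\subset G^c. \tag{1}$$

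## 3. The sampling model and the estimators

Let $Z_1,Z_2,\dots$ be independent and uniform on $[0,1]^d$. We observe the two subsamples
$$\mathcal X_n=\{Z_1,\dots,Z_n\}\cap G,\qquad \mathcal Y_n=\{Z_1,\dots,Z_n\}\cap G^c.$$
Let $G_n=C_r(\mathcal X_n)$ and $R_n=C_r(\mathcal Y_n)$. Given deterministic positive radii $\varepsilon_n\to0$, the estimator of [8] is
$$L_n=\frac{\mu(T_n)}{2\varepsilon_n},\qquad T_n=B(G_n,\varepsilon_n)\cap B(R_n,\varepsilon_n).$$
We compare it with the estimator of [3],
$$\tilde L_n=\frac{\mu(S_n)}{2\varepsilon_n},\qquad S_n=B(\mathcal X_n,\varepsilon_n)\cap B(\mathcal Y_n,\varepsilon_n).$$

The main proof uses the hulls only through the inclusions
$$S_n\subset T_n\subset B(T,\varepsilon_n). \tag{2}$$
The first holds because each hull contains its subsample. For the second, $r$-convexity gives $G_n\subset G$ and $R_n\subset\overline{G^c}$. If $z\in T_n$, the ball $B(z,\varepsilon_n)$ therefore meets both $G$ and $\overline{G^c}$. Being connected, it meets $T$.

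## 4. Theoretical results

Our main result is the following.

**Theorem 2.** *Let $G\subset(0,1)^d$ satisfy the conditions of Theorem 1. Suppose that $\varepsilon_n\to0$ and that*
$$\omega\, n\,\varepsilon_n^{2d+1}\ge3\log n\quad\text{for all large } n. \tag{3}$$
*Then, almost surely, $|L_n-L_0|=O(\varepsilon_n^2)$ and $|\tilde L_n-L_0|=O(\varepsilon_n^2)$. In particular, taking equality in (3), almost surely*
$$\inf_{\varepsilon_n}|L_n-L_0|=O\left(\Big(\frac{\log n}{n}\Big)^{2/(2d+1)}\right).$$

**Remark 1.** Since $2/(2d+1)>1/(d+1)$, this implies Theorem 2 of [8], which is the last display with exponent $1/(d+1)$, for the same estimator and the same sets. The bound holds along a single deterministic sequence of radii depending only on $n$ and $d$. The statement about $\tilde L_n$ shows that, for these sets, the hulls are not needed to reach the rate of [8].

The radius used in [8] is of order $(\log n/n)^{1/(d+1)}$, which is too small for (3). For completeness, we also give a bound valid for all radii tending to zero. It plays no part in the proof of Theorem 2.

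**Theorem 3.** *Let $G\subset(0,1)^d$ satisfy the conditions of Theorem 1. For every deterministic positive sequence $\varepsilon_n\to0$, almost surely*
$$|L_n-L_0|=O\left(\varepsilon_n^2+\frac1{\varepsilon_n}\Big(\frac{\log n}{n}\Big)^{2/(d+1)}\right).$$

**Remark 2.** With the radius of [8], Theorem 3 returns the rate of [8]. With $\varepsilon_n=(\log n/n)^{2/(3d+3)}$, it gives $(\log n/n)^{4/(3d+3)}$. We do not claim that any of these rates is optimal.

### 4.1. Proof of Theorem 2

The proof rests on two deterministic facts. Proposition 1 is the tube formula, which we derive here because $\eta$ is only Lipschitz. Proposition 2 says that a ball of radius $\varepsilon$ crossing $T$ by at least $3\varepsilon^3$ has volume at least $\omega\varepsilon^{2d+1}$ on each side. An expectation bound then finishes the argument.

**Proposition 1.** *For $0<\varepsilon<r$, the map $\Phi(x,t)=x+t\eta(x)$ is a bijection from $T\times[-\varepsilon,\varepsilon]$ onto $B(T,\varepsilon)$. On $(0,r)$, the function $F$ agrees with an odd polynomial. In particular, $L_0$ exists and*
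$$F(\varepsilon)=2L_0\varepsilon+O(\varepsilon^3). \tag{4}$$

*Proof.* The image lies in $B(T,\varepsilon)$. If $z\in B(T,\varepsilon)$ and $x$ is a point of $T$ nearest to $z$, then $z-x$ is normal to $T$ at $x$, so the map is onto. For $|t|<r$, the set $B(\Phi(x,t),|t|)\setminus\{x\}$ lies in one of the open balls in (1), and hence misses $T$. Thus $x$ is the only point of $T$ nearest to $\Phi(x,t)$, and the map is one-to-one.

We use two textbook facts about a Lipschitz map on a $C^1$ submanifold. It is differentiable almost everywhere (Rademacher's theorem [6, 3.1.6]). If it is one-to-one, the measure of the image of a Borel set is the integral of the Jacobian over that set (the area formula [6, 3.2.3 and 3.2.20]).

Let $\sigma$ be the surface measure on $T$. For $\sigma$-almost every $x$, the normal $\eta$ has a derivative $A_x$, of norm at most $1/r$. Since $\|\eta\|=1$, this derivative maps the tangent space at $x$ into itself. The derivative of $\Phi$ is $(v,s)\mapsto(I+tA_x)v+s\eta(x)$. Its Jacobian is $\det(I+tA_x)$, this determinant being positive because $\|tA_x\|<1$. Hence
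$$F(\varepsilon)=\int_{-\varepsilon}^{\varepsilon}\int_T\det(I+tA_x)\,d\sigma(x)\,dt.$$
The inner integral is a polynomial in $t$, so its integral over $[-\varepsilon,\varepsilon]$ is an odd polynomial in $\varepsilon$. ∎

**Proposition 2.** *If $0<\varepsilon<r$ and $z\in B(T,\varepsilon-3\varepsilon^3)$, then $B(z,\varepsilon)\cap G$ and $B(z,\varepsilon)\cap G^c$ both have volume at least $\omega\varepsilon^{2d+1}$.*

*Proof.* Write $z=x+t\eta$, where $x\in T$, $\eta=\eta(x)$ and $|t|\le\varepsilon-3\varepsilon^3$. Each of the two cylinders
$$U^{\pm}=\{x+w\pm s\eta:\ w\perp\eta,\ \|w\|\le\varepsilon^2,\ \varepsilon^3\le s\le2\varepsilon^3\}$$
has volume $\omega\varepsilon^{2(d-1)}\varepsilon^3=\omega\varepsilon^{2d+1}$. Let $u=x+w\pm s\eta\in U^\pm$. Since $\varepsilon<r<1/2$, we have $s<r$, and
$$\|u-z\|^2\le\varepsilon^4+(\varepsilon-\varepsilon^3)^2=\varepsilon^2-\varepsilon^4+\varepsilon^6<\varepsilon^2,$$
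$$\|u-(x\pm r\eta)\|^2\le\varepsilon^4+(r-s)^2\le\varepsilon^4+r(r-\varepsilon^3)<r^2.$$
The first line places both cylinders in $B(z,\varepsilon)$. By (1), the second gives $U^-\subset G$ and $U^+\subset G^c$. ∎

*End of the proof of Theorem 2.* Choose $n_0$ such that, for $n\ge n_0$, inequality (3) holds, $\varepsilon_n<r$, and $B(T,2\varepsilon_n)\subset[0,1]^d$. For these $n$, let
$$N_n=B(T,\varepsilon_n-3\varepsilon_n^3)\setminus S_n.$$
A point $z\in B(T,\varepsilon_n-3\varepsilon_n^3)$ belongs to $N_n$ only if one of the two sets in Proposition 2 contains no sample point. Both sets lie in the cube, so
$$\mathrm P(z\in N_n)\le2(1-\omega\varepsilon_n^{2d+1})^n\le2n^{-3}.$$
As $N_n\subset[0,1]^d$, Fubini's theorem gives $\mathrm E\,\mu(N_n)\le2n^{-3}$. The series $\sum_{n\ge n_0}n\,\mu(N_n)$ thus has finite expectation, and so $\mu(N_n)=o(1/n)$ almost surely. Moreover, $1/n=O(\varepsilon_n^3)$ by (3). Now (2) yields
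$$F(\varepsilon_n-3\varepsilon_n^3)-\mu(N_n)\le\mu(S_n)\le\mu(T_n)\le F(\varepsilon_n).$$
By (4), both ends are almost surely $2L_0\varepsilon_n+O(\varepsilon_n^3)$. Dividing by $2\varepsilon_n$ completes the proof. ∎

### 4.2. Proof of Theorem 3

We keep the same scheme and replace Proposition 2 by a pointwise bound for the hulls. Its proof uses the method of unavoidable families of [10] and [2]. Here the family consists of the $2^d$ reflections of one box.

**Proposition 3.** *Let $c=(r/(4d))^{(d-1)/2}$. Suppose that $0<a<r/(5d)$ and $B(T,5a+\sqrt{ra})\subset[0,1]^d$. For every $x\in T$, each of the events*
$$x-5a\,\eta(x)\notin G_n,\qquad x+5a\,\eta(x)\notin R_n \tag{5}$$
*has probability at most $2^d\exp(-cna^{(d+1)/2})$.*

*Proof.* Let $p$ be one of the two points in (5), and let $D$ be the ball in (1) on the same side of $T$. Choose orthonormal coordinates in which $p=0$ and $D$ has center $(r-5a)e_d$, where $e_d$ is the last basis vector. Put $b=\sqrt{ra/d}$, so that $b>2a$. Consider the $2^d$ boxes obtained from $[a,b]^{d-1}\times[a,2a]$ by changing the signs of coordinates. Each has volume at least $a(b/2)^{d-1}=ca^{(d+1)/2}$.

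Every point $v$ of these boxes satisfies $\|v\|^2<db^2=ra$ and
$$\|v-(r-5a)e_d\|^2<ra+4ra+r(r-5a)=r^2.$$
The boxes therefore lie in the sampling cube and in $D$. Except on an event of probability at most $2^d\exp(-cna^{(d+1)/2})$, each contains a sample point.

Suppose that this is the case, and let $\|y\|<r$. Take a sample point $v$ from a box on which $v_iy_i\ge0$ for all $i$. Then $\langle v,y\rangle\ge a\sum_i|y_i|\ge a\|y\|$, and
$$\|v-y\|^2<ra-2a\|y\|+\|y\|^2\le\max(ra,\ r^2-ra)<r^2,$$
where the middle step uses convexity in $\|y\|\in[0,r]$. Every open ball of radius $r$ containing $p$ thus contains a sample point of $D$. By (1), $p$ belongs to the corresponding hull. ∎

*End of the proof of Theorem 3.* Define $a_n$ by $cna_n^{(d+1)/2}=3\log n$. We must show that $|L_n-L_0|=O(\varepsilon_n^2+a_n/\varepsilon_n)$. This is immediate along the indices with $\varepsilon_n\le5a_n$, because $L_n$ is bounded by (2) and (4).

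For the remaining large $n$, let $N_n'$ be the set of points $x+t\eta(x)$, with $x\in T$ and $|t|\le\varepsilon_n-5a_n$, for which one of the events (5) occurs with $a=a_n$. This condition is jointly measurable in the point and the sample. Indeed, $\Phi^{-1}$ is continuous, and $p\notin C_r(A)$ means that $\max_{y\in B(p,q)}\operatorname{dist}(y,A)\ge r$ for some rational $q\in(0,r)$.

Proposition 3 and Fubini's theorem give $\mathrm E\,\mu(N_n')\le2^{d+1}n^{-3}$. As before, $\mu(N_n')=o(1/n)=o(a_n)$ almost surely. Both points in (5) are within $\varepsilon_n$ of $x+t\eta(x)$, so $B(T,\varepsilon_n-5a_n)\setminus N_n'\subset T_n$. Hence
$$F(\varepsilon_n-5a_n)-\mu(N_n')\le\mu(T_n)\le F(\varepsilon_n).$$
By (4), $\mu(T_n)=2L_0\varepsilon_n+O(\varepsilon_n^3+a_n)$ almost surely, and the result follows on dividing by $2\varepsilon_n$. ∎
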